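# On the Average-Case Complexity of SHAP Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing SHAP scores is #P-hard for random forests that classify by majority voting. The known proofs use specially built forests, and so they leave open whether typical forests are easy to explain. This paper proves hardness for *uniformly random* forests with a sufficiently large polynomial number of trees. There is an absolute constant $\gamma<1$ such that, for every fixed depth $d\ge2$, computing a single SHAP score on a fraction $\gamma^d$ of all such forests is #P-hard under randomized reductions. The bound on the depth is optimal, since forests of depth one admit a polynomial-time algorithm.

## 1 Introduction

SHAP scores [Lundberg and Lee, 2017] explain a prediction by assigning a Shapley value to each feature. With independent features, they can be computed in polynomial time for a sum of decision trees [Van den Broeck *et al.*, 2022]. Huang and Marques-Silva [2024] showed that voting changes the picture: for random forests with majority voting (RFmv), the problem is #P-hard.

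Their reduction encodes each clause of a CNF formula as a tree, and then adds constant trees so that the vote computes a conjunction. A vanishing fraction of forests have this form. Their result is thus compatible with an efficient algorithm that is correct on almost all forests.

This paper rules out such an algorithm. Define

$$\varepsilon_d:=\min\{1-2^{-51},\;2^{14-d/11}\}.\tag{1}$$

The main result (Proposition 9) is the following.

> Fix $d\ge2$ and an odd-valued polynomial $N(m)\ge m^{17d+70}$. Consider a uniformly random forest of $N(m)$ trees of depth $d$ on $m$ binary features. If a randomized polynomial-time algorithm computes the SHAP score of one given feature with probability at least $\varepsilon_d$, for all large $m$, then $\mathrm{P}^{\#\mathrm P}=\mathrm{BPP}$.

Observe that $\varepsilon_d\le\gamma^d$ for an absolute constant $\gamma<1$. Hence, unless this collapse occurs, every efficient algorithm fails on a constant fraction of the forests of depth two, for infinitely many $m$. Moreover, the fraction of forests that can be handled decays exponentially with the depth.

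Sections 2 and 3 cover notation and earlier work. Section 4 describes a random forest through its leaf counts. Section 5 proves the main result, and Section 6 addresses depth one. Section 7 discusses the scope of the result.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$, feature space is $\mathbb F=\{-1,1\}^m$, and a classifier is a function $\kappa:\mathbb F\to\{0,1\}$. The indicator of a condition $E$ is written $[E]$.

**Decision trees & ensembles.** A tree of depth $d$ is a complete binary decision tree that tests $d$ distinct features on each path, with a class in $\{0,1\}$ at each leaf. For odd $N$, $\mathrm{RF}(m,d,N)$ is the set of all sequences of $N$ such trees. A forest predicts the class chosen by most of its trees.

**SHAP scores.** For a point $\mathbf v$, let $\phi(S)$ be the average of $\kappa$ over the points that agree with $\mathbf v$ on $S\subseteq\mathcal F$. The score of feature $i$ is

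$$\mathsf{Sc}(i):=\sum_{S\subseteq\mathcal F\setminus\{i\}}\frac{|S|!\,(m-|S|-1)!}{m!}\big(\phi(S\cup\{i\})-\phi(S)\big).$$

The uniform distribution on forests is invariant under permuting and negating features. Hence we may fix $\mathbf v=(1,\dots,1)$ and $i=1$.

**Probabilistic tools.** Distance between distributions means total variation distance. Asymptotic notation refers to $m\to\infty$, with $d$ and the polynomial $N$ fixed. We use the following standard facts.

- **(T1)** The largest atom of $\mathrm{Bin}(k,1/2)$ is at most $(k+1)^{-1/2}$, and it equals the distance between this distribution and its unit shift. The same bound holds for every atom of a sum of $k$ independent variables, each uniform on two distinct reals [Erdős, 1945]. If $k$ is itself binomial with mean $\mu$, then $\mathbb E(k+1)^{-1/2}\le\mu^{-1/2}$.
- **(T2)** The distance between $\mathrm{Bin}(k,1/2)$ and $\mathcal N(k/2,k/4)$ rounded to the nearest integer is $O((k+1)^{-1/2})$ [Chen *et al.*, 2011, Chapter 7]. Normal distributions with equal means and variances $a,b$ are at distance $O(|a-b|/b)$.
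- **(T3)** If a function of independent variables changes by at most $c_j$ when variable $j$ changes, then it deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum_jc_j^2)$ [McDiarmid, 1989].
- **(T4)** For $|s|<1$, let $\mathcal M_s(a,\cdot)$ be the density of $\mathcal N(sa,1-s^2)$ with respect to $\mathcal N(0,1)$. Mehler's formula states that $\mathcal M_s(a,b)=\sum_js^jH_j(a)H_j(b)$, where the $H_j$ are the orthonormal Hermite polynomials. Hence, for jointly Gaussian standard variables $G,G'$ with correlation $\rho$, and for $q=s^2\rho$,

$$\mathbb E\big[\mathcal M_s(a,G)\,\mathcal M_s(a,G')\big]=\mathcal M_q(a,a)=\frac{\exp(qa^2/(1+q))}{\sqrt{1-q^2}}.$$

## 3 Known Complexity Results

**Tractable cases.** Under product distributions, SHAP scores are computable in polynomial time for deterministic and decomposable circuits [Arenas *et al.*, 2023] and for sums of trees [Van den Broeck *et al.*, 2022]. The same holds for votes among a fixed number of trees, and for linear classifiers with unary weights [Bassan *et al.*, 2025].

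**Intractable cases.** The hardness result of Huang and Marques-Silva [2024] has been refined in several ways. Bassan *et al.* [2025] prove #P-hardness for trees of constant size, and #W[1]-hardness in the number of trees. Marzouk *et al.* [2025] treat interventional and baseline scores. Earlier, Arenas *et al.* [2023] ruled out multiplicative approximation schemes for monotone DNF formulas, under standard assumptions. All of these results concern the worst case.

**Average-case hardness.** Reductions from worst-case to random inputs are known for the permanent [Lipton, 1991; Cai *et al.*, 1999] and for counting cliques [Boix-Adserà *et al.*, 2019]. Closest to our setting is the result of Gamarnik and Kızıldağ [2021] on the Sherrington–Kirkpatrick partition function. These reductions evaluate a low-degree polynomial at random points. In contrast, the SHAP score of a forest is a weighted sum of step functions of its leaf counts, and our reduction works with this sum directly.

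## 4 Uniformly Random Forests

**Leaf counts.** A *term* $t$ is a conjunction of literals on $d$ distinct features, viewed as a $0/1$-valued function. The set $\mathcal T$ of terms has size $2^d\binom md\le2m^d$. The *shape* $\sigma$ of a forest is the forest with its classes erased.

Let $N_t$ be the number of leaves whose path is $t$, and let $W_t$ be the number of these leaves with class 1. Write $\mathcal D$ for the distribution of $(\sigma,W)$ in a uniformly random forest. By symmetry, $N_t$ is binomial with mean $\nu:=N/\binom md$. Given $\sigma$, the $W_t\sim\mathrm{Bin}(N_t,1/2)$ are independent.

For any $W\in\mathbb Z^{\mathcal T}$, define

$$p_W(\mathbf x):=\sum_tW_t\,t(\mathbf x)-\frac{N+1}2,\qquad\theta(a):=[a\ge0].$$

A forest with counts $W$ computes $\kappa(\mathbf x)=\theta(p_W(\mathbf x))$.

**Proposition 1.** *There are nonzero integers $w(\mathbf x)$, computable in polynomial time and depending only on $x_1$ and on the number of ones in $\mathbf x$, such that*

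$$m!\,2^m\,\mathsf{Sc}(1)=F(W):=\sum_{\mathbf x\in\mathbb F}w(\mathbf x)\,\theta(p_W(\mathbf x)).$$

*Proof.* For $1\notin S$, the difference $\phi(S\cup\{1\})-\phi(S)$ is $2^{|S|-m}$ times the sum of $x_1\kappa(\mathbf x)$ over the points that equal 1 on $S$. Thus

$$w(\mathbf x)=x_1\sum_{s=0}^{a}\binom as\,s!\,(m-s-1)!\,2^s,$$

where $a$ is the number of ones among $x_2,\dots,x_m$. □

**Proposition 2.** *Let $(\sigma,W)\sim\mathcal D$.*

1. *For each $u\in\mathbb Z^{\mathcal T}$, the distribution of $(\sigma,W+u)$ is within $\|u\|_1/\sqrt\nu$ of $\mathcal D$.*
2. *Replace each $W_t$ by the integer nearest to $(N_t+\sqrt\nu Z_t)/2$, where the $Z_t$ are independent standard Gaussians. The resulting distribution is within $o(1)$ of $\mathcal D$.*

*Proof.* The first claim follows from (T1) and the triangle inequality. For the second, use (T1), (T2) and $\mathbb E|N_t-\nu|\le\sqrt\nu$. Each term contributes $O(\nu^{-1/2})$ to the distance, and $m^d\nu^{-1/2}=o(1)$. □

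**The assumed algorithm.** Until the end of Section 5, assume an algorithm as in the main result. It defines a procedure $\mathcal O(\sigma,W)$ as follows. Order the leaves at random, and give class 1 to the first $W_t$ leaves with path $t$ and class 0 to the others. Run the algorithm, and multiply its answer by $m!\,2^m$. If some $W_t\notin[0,N_t]$, return 0 instead.

Under $\mathcal D$, we have $\mathcal O(\sigma,W)=F(W)$ with probability at least $\varepsilon_d$. Once its coins are fixed, $\mathcal O$ is a function.

**Quadratic perturbations.** Set

$$\delta:=2^{-50},\qquad A:=m^{d+4},\qquad R:=A^8.$$

The lower bound on $N$ gives $\sqrt\nu\ge m^3R$.

Let $\Lambda$ be the additive group of integer multilinear polynomials of degree at most two in the variables $y_j=(1+x_j)/2$, for $d-1\le j\le m$. Products are always reduced using $y_j^2=y_j$. An element of $\Lambda$ has at most $m^2$ coefficients, and $\|\cdot\|_1$ is the sum of their absolute values. Let $\Omega\subset\Lambda$ consist of the polynomials with coefficients in $\{0,\dots,R-1\}$.

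A *cell* $c$ is an assignment to the first $d-2$ features, and $\mathbb F_c$ is the corresponding subcube. There are $P:=2^{d-2}$ cells. The product of a monomial of $\Lambda$ with the indicator of $\mathbb F_c$ is a sum of at most four terms. Fixing such a sum for each monomial gives a linear map $\iota_c:\Lambda\to\mathbb Z^{\mathcal T}$ with

$$\|\iota_cU\|_1\le4\|U\|_1,\qquad p_{W+\iota_cU}(\mathbf x)=p_W(\mathbf x)+[\mathbf x\in\mathbb F_c]\,U(\mathbf x).$$

By Proposition 2, adding $\iota_cU$ to $W$ changes $\mathcal D$ by $O(1/m)$ whenever the coefficients of $U$ are $O(R)$.

Laurent polynomials in $z$ act on sequences $f:\mathbb Z\to\mathbb Q$ through $(zf)(a)=f(a+1)$. Given $W$, a subcube $C$ and $K\in\mathbb Z[z]$, define

$$\Phi_{C,K}(U):=\sum_{\mathbf x\in C}w(\mathbf x)\,(K\theta)\big(p_W(\mathbf x)+U(\mathbf x)\big),\qquad\Phi_c:=\Phi_{\mathbb F_c,1}.$$

Since the cells partition $\mathbb F$,

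$$F\Big(W+\sum_c\iota_cU_c\Big)=\sum_c\Phi_c(U_c).\tag{2}$$

**Definition 1.** *A function $B:\Lambda\to\mathbb Q$ is* accurate *for $(W,c)$ if $B-\Phi_c$ takes a single value on at least a fraction $1-\delta$ of $\Omega$.*

## 5 Intractability on Average

The reduction has four ingredients:

1. We extract an accurate function from $\mathcal O$.
2. We make this function correct on long intervals of voting thresholds at once.
3. We hide, in a random forest, a large structured set on which the vote is almost tied.
4. We count solutions inside that set by error correction.

### 5.1 From a Small Success Probability to an Accurate Function

Equation (2) expresses the score as a sum of $P$ functions with separate inputs. As in hardness amplification [Impagliazzo *et al.*, 2010; Hirahara and Shimizu, 2023], occasional success on the sum yields frequent success on one summand. The random frequency threshold used below is borrowed from [Impagliazzo *et al.*, 2022].

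**Proposition 3.** *There are a constant $\varepsilon'=\varepsilon'(d)>0$ and a randomized polynomial-time procedure that, given $(\sigma,W,c)$, constructs a function $B$ that can be evaluated in polynomial time. If $(\sigma,W)\sim\mathcal D$ and $c$ is an independent uniform cell, then $B$ is accurate for $(W,c)$ with probability at least $\varepsilon'$, for all large $m$.*

*Proof.* Choose the coins of $\mathcal O$ at random and fix them.

If $\varepsilon_d=1-\delta/2$, take $B(U)=\mathcal O(\sigma,W+\iota_cU)$. The expected fraction of $U\in\Omega$ on which $\mathcal O$ errs is at most $\delta/2+o(1)$. By (2) and Markov's inequality, $B$ is accurate with probability at least $1/2-o(1)$.

Otherwise $\varepsilon_d=2^{14-d/11}$. Put

$$\alpha=\varepsilon_d/2,\qquad\zeta=\alpha^2/100,\qquad k=\lceil8/(\delta\zeta^2)\rceil\le2^{67}\alpha^{-4}.$$

Then $P\ge32k^2/\alpha^3$. For $\mathbf U\in\Omega^P$, write

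$$O(\mathbf U)=\mathcal O\Big(\sigma,W+\sum_e\iota_eU_e\Big),\qquad\mathrm{err}(\mathbf U)=O(\mathbf U)-\sum_e\Phi_e(U_e),$$

where $e$ ranges over the cells. The expected density of the zeros of $\mathrm{err}$ is at least $2\alpha-o(1)$. So this density is at least $\alpha$ with probability at least $\alpha-o(1)$. Fix $\sigma$, $W$ and coins of $\mathcal O$ for which this happens. It remains to succeed with constant probability.

*Solved samples.* For each cell $e$, draw independent uniform $U_{e,1},\dots,U_{e,k}\in\Omega$. Each $\mathbf j\in\{1,\dots,k\}^P$ selects a point $(U_{e,j_e})_e$. Let $S$ be the set of $\mathbf j$ whose point is a zero of $\mathrm{err}$.

The grid splits into diagonals $\{\mathbf j+(i,\dots,i)\bmod k\}_{i}$, each of which selects $k$ independent uniform points. By convexity, the density of $S$ has variance at most $1/k$. Hence it is at least $\alpha/2$, except with probability $4/(k\alpha^2)\le\alpha/16$.

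The procedure guesses $S$ uniformly, which succeeds with the constant probability $2^{-k^P}$ whatever the samples are. We condition on a correct guess. The procedure then finds a rational solution of the consistent linear system

$$\sum_ea_e(j_e)=O\big((U_{e,j_e})_e\big)\qquad(\mathbf j\in S).$$

Call a cell $e$ *exceptional* if $\Delta_e(j):=a_e(j)-\Phi_e(U_{e,j})$ is not constant in $j$. Suppose that there are $q>0$ exceptional cells, and choose for each of them two indices with different values of $\Delta_e$.

For uniform $\mathbf j$, condition on which exceptional coordinates fall in their chosen pair, and on the values of all other coordinates. The number falling in their pair is $\mathrm{Bin}(q,2/k)$. Since $\sum_e\Delta_e(j_e)=0$ on $S$, (T1) gives $\alpha/2\le(2q/k)^{-1/2}$. Thus $q\le2k/\alpha^2$.

Choose a uniform set $I$ of $k$ cells that contains $c$. Since $c$ is uniform, so is $I$. It contains an exceptional cell with probability at most $kq/P\le\alpha/16$. Altogether, $I$ has no exceptional cell, except with probability $\alpha/8$.

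*The distribution of errors.* Fix fresh uniform values $U_e$ for $e\notin I$. With probability at least $\alpha/2$, the distribution $\mu$ of $\mathrm{err}$ over the remaining coordinates satisfies $\mu(0)\ge\alpha/2$. Condition on $I$ and on such values. Note that $c$ is still uniform in $I$.

For $V\in\Omega$, let $\mathbf U^{V,j}$ have $V$ in coordinate $c$, the sample $U_{e,j}$ in each coordinate $e\in I\setminus\{c\}$, and the fixed values elsewhere. Let $\hat\mu_V$ be the empirical distribution of $\mathrm{err}(\mathbf U^{V,j})$ over $j=1,\dots,k$.

View distributions as vectors in $\ell^2(\mathbb Q)$, and let $\mu_{e,V}$ be the distribution of $\mathrm{err}$ given $U_e=V$. The point mass at $\mathrm{err}(\mathbf U)$ is a random unit vector. The random vectors $\mu_{e,U_e}-\mu$, for $e\in I$, are its projections onto mutually orthogonal subspaces. Hence their expected squared norms sum to at most 1.

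Given $c$ and $V$, the vector $\hat\mu_V$ is an average of $k$ independent unit vectors with mean $\mu_{c,V}$. Therefore, for uniform $V$,

$$\mathbb E\|\hat\mu_V-\mu\|_2^2\le\frac1k+\frac1k\le\frac{\delta\zeta^2}4.$$

So, with probability at least $3/4$, we have $\|\hat\mu_V-\mu\|_2\le\zeta$ for at least a fraction $1-\delta$ of all $V$. The favorable events of this paragraph and of the previous one hold together with probability at least $3\alpha/8-\alpha/8=\alpha/4$.

*The function $B$.* Consider the thresholds $\alpha/4+3i\zeta$, for $0\le i\le\lfloor8/\alpha\rfloor$. All are below $\alpha/2$. At most $8/\alpha$ atoms of $\mu$ have mass at least $\alpha/8$, and each mass is within $\zeta$ of at most one threshold. So some threshold $\vartheta$ is more than $\zeta$ away from every mass. The procedure guesses $\vartheta$.

Define $B(V)$ as the largest number occurring with frequency above $\vartheta$ among

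$$O(\mathbf U^{V,j})-\sum_{e\in I\setminus\{c\}}a_e(j),\qquad j=1,\dots,k,$$

and as 0 if there is none. These numbers equal $\Phi_c(V)+b+\mathrm{err}(\mathbf U^{V,j})$, with $b$ independent of $V$ and $j$.

If $\|\hat\mu_V-\mu\|_2\le\zeta$, then $\hat\mu_V$ and $\mu$ have the same atoms of mass above $\vartheta$, and 0 is one of them. So $B(V)-\Phi_c(V)$ equals $b$ plus the largest such atom of $\mu$, which does not depend on $V$. □

### 5.2 Correctness on Long Intervals

An accurate function still errs on a constant fraction of its inputs, whereas we need polynomially many correct values at once. The next construction repeatedly passes to a random subcube. It isolates the subcube by differencing, a classical device for sums of functions of linear forms [Diaconis and Shahshahani, 1984], and it votes over perturbations that vanish on the subcube. The total error stays small, while its dependence on the voting threshold decreases geometrically.

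**Proposition 4.** *There is a nonzero $K\in\mathbb Z[z]$, divisible by $z-1$ and of degree $O(\log m)$, with the following property. Given $B$ and $c$, a randomized polynomial-time procedure constructs:*

- *a subcube $C\subseteq\mathbb F_c$, which fixes the first $O(\log m)$ features and depends only on $c$ and the coins; and*
- *a function $B^*$ that can be evaluated in polynomial time.*

*If $B$ is accurate for $(W,c)$ and $m$ is large, then with probability at least $1-2^{-9}$ over the coins and a uniform $U\in\Omega$,*

$$B^*(U+a)=\Phi_{C,K}(U+a)\quad\text{for all integers }|a|\le A.\tag{3}$$

*Proof.* Put $\eta=A^{-3}$, $L=2^{22}A^3$, $T=2^{40}$ and $J=\lceil2\log_2A\rceil$. For $r\in\Lambda$, write $(\tau_rf)(U)=f(U+r)$. Starting from $C_0=\mathbb F_c$ and $K_0=1$, we perform $J$ independent rounds.

*One round.* Assign uniform values to the next 40 features, thereby restricting $C_j$ to $C_{j+1}$. For each of these features $i$, let $\ell_i\in\{y_i,1-y_i\}$ indicate disagreement with the assigned value. Put $\ell=\sum_i\ell_i$, and expand

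$$\prod_{v=1}^{40}(\tau_{v-\ell}-1)=\sum_r\lambda_r\tau_r.$$

Each shift has the form $r=a-b\ell$, with $0\le a\le820$ and $0\le b\le40$. Thus there are fewer than $2^{16}$ shifts, and each is affine with $\|r\|_1<2^{12}$.

This operator annihilates constants. It also annihilates the summand of $\Phi_{C_j,K_j}$ at any $\mathbf x$ with $\ell(\mathbf x)>0$, through the factor $v=\ell(\mathbf x)$. Consequently,

$$\sum_r\lambda_r\Phi_{C_j,K_j}(U+r)=\Phi_{C_{j+1},K_{j+1}}(U),\qquad K_{j+1}:=K_j\prod_{v=1}^{40}(z^v-1).\tag{4}$$

Let $\Gamma=\{1,y_{d-1},\dots,y_m\}$. Draw $T$ independent polynomials $u_1,\dots,u_T$, each of the form

$$u=\sum_i\sum_{\psi\in\Gamma}\beta_{i,\psi}\,\ell_i\psi,$$

with independent coefficients $\beta_{i,\psi}$ uniform in $\{0,\dots,L-1\}$. Each $u_l$ vanishes on $C_{j+1}$. Hence replacing $U$ by $U+u_l$ does not change the value of (4).

*Evaluation.* At level $j$, an input $U$ receives a value $b$ and a confidence $s\in[0,1]$. Level 0 returns $(B(U),1)$. The correct value at level $j$ is $\Phi_{C_j,K_j}(U)$, except that at level 0 we add the constant from Definition 1. The *loss* of $(b,s)$ is $(1-s)/2$ if $b$ is correct, and $(1+s)/2$ otherwise. A loss below $1/2$ implies a correct value.

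Level $j+1$ proceeds in two steps.

1. For each $l$, evaluate level $j$ at the points $U+u_l+r$. Combine the values as in (4) to obtain $b_l$, and let $s_l$ be the least of their confidences.
2. Put $M(b)=T^{-1}\sum_ls_l(2[b_l=b]-1)$. Since $M(b)+M(b')\le0$ for $b\ne b'$, at most one $b$ has $M(b)>0$. Return $(b,M(b))$ if there is one, and $(0,0)$ otherwise.

In step 1, the loss of $(b_l,s_l)$ is at most the largest input loss. This is immediate if all inputs are correct. If an input with confidence $s$ is wrong, then the new loss is at most $(1+s_l)/2\le(1+s)/2$.

In step 2, let $b^*$ be the correct value. The average loss of the pairs $(b_l,s_l)$ is $(1-M(b^*))/2$. The returned loss is no larger: equality holds if $M(b^*)>0$, and otherwise the returned confidence is at most $-M(b^*)$.

Let $B^*$ be the value at level $J$, and put $C=C_J$ and $K=K_J$. An evaluation uses at most $2^{56J}=m^{O(1)}$ values of $B$.

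*A bound on the loss.* Identify $\Omega$ with the finite group $\Lambda/R\Lambda$. Call a character $\chi$ of this group *slow* if $|1-\chi(\psi)|\le\eta$ for all $\psi\in\Gamma$. Let $\Pi$ be the orthogonal projection onto the span of the slow characters. It commutes with translations and maps real functions to real functions.

Below, $\|\cdot\|$ is the $L^2$ norm over both the uniform $U$ and the coins. By Parseval's identity, for every fixed affine $r$,

$$\|\tau_r\Pi f-\Pi f\|\le\eta\,\|r\|_1\,\|f\|.\tag{5}$$

Let $f_0$ be the loss at level 0 on $\Omega$, so that $\|f_0\|\le2^{-25}$. In each round, put $\mathcal A=T^{-1}\sum_l\tau_{u_l}$ and $g_j=|f_j-\Pi f_j|$, and define

$$f_{j+1}:=\mathcal A\Big(\Pi f_j+\sum_r\tau_rg_j+\sum_r|\tau_r\Pi f_j-\Pi f_j|\Big).\tag{6}$$

The expression in parentheses is pointwise at least $\max_r\tau_rf_j$. By induction, $f_j(U)$ bounds the loss at level $j$, provided that all the evaluations of $B$ involved lie in $\Omega$.

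*Contraction.* Let $\chi$ be a character that is not slow, say $|1-\chi(\psi)|>\eta$. For each of the 40 features,

$$\chi(y_i\psi)\,\chi((1-y_i)\psi)=\chi(\psi).$$

So at least one of the two choices of $\ell_i$ gives $|1-\chi(\ell_i\psi)|>\eta/2$. Except with probability $2^{-40}$, such a choice is made for some $i$. In that case, summing the geometric series in $\beta_{i,\psi}$ gives $|\mathbb E\chi(u)|\le4/(L\eta)=2^{-20}$. Therefore,

$$\mathbb E\Big|\frac1T\sum_l\chi(u_l)\Big|^2\le2^{-40}+2^{-40}+\frac1T\le2^{-38}.$$

The function $g_j$ is independent of the current round, and translations only change the phases of Fourier coefficients. Thus $\|(1-\Pi)\mathcal A\tau_rg_j\|\le2^{-19}\|g_j\|$ for each shift $r$.

Write $\rho_j=\|g_j\|$ and $\xi_j=\|f_j\|$. Since $(1-\Pi)\mathcal A\Pi=0$, equations (5) and (6) give

$$\rho_{j+1}\le\rho_j/2+2^{28}\eta\,\xi_j,\qquad\xi_{j+1}\le\xi_j+2^{16}\rho_j+2^{28}\eta\,\xi_j.$$

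For large $m$, induction on $j\le J$ yields

$$\rho_j\le2^{-25-j}+2^{29}\eta,\qquad\xi_j\le2^{-25}+2^{-8}(1-2^{-j})+2^{46}j\eta\le1.$$

In particular, $\rho_J=O(A^{-2})$. Bounding a maximum as in (6), we obtain

$$\Big\|\max_{|a|\le A}\tau_af_J\Big\|\le\xi_J+(2A+1)(\rho_J+A\eta)\le2^{-7}.$$

Hence this maximum is below $1/2$, except with probability $2^{-12}$.

Finally, every argument of $B$ used in (3) differs from $U$ by $O(mLJ+A)\le A^5$ in each coefficient. All these arguments lie in $\Omega$, except with probability $2m^2A^5/R=o(1)$. □

**Example 1.** *With one feature in place of 40, equation (4) reads $\Phi_{C,K}(U+1-\ell)-\Phi_{C,K}(U)=\Phi_{C',(z-1)K}(U)$, where $C'$ is the half of $C$ on which $\ell=0$. Each point of $C'$ gains one vote, and the contributions of the other points cancel.*

### 5.3 Hiding a Set of Near Ties

Let $m=4n^{9d+1}$. Let $M_0$ consist of the first $m/2$ features, and split the others into blocks $M_1,\dots,M_n$ of size $2n^{9d}$. For $\mathbf g\in\mathbb F$ and $\mathbf u\in\{-1,1\}^n$, define the point $\mathbf x(\mathbf u)$ by $x_j=g_j$ on $M_0$, and by $x_j=g_ju_i$ on $M_i$. Let $X_{\mathbf g}$ be the set of these $2^n$ points.

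We plant a near tie on all of $X_{\mathbf g}$, and show by a second moment argument that this cannot be detected. Bogdanov *et al.* [2026] use an argument of this kind to hide a sign vector near the kernel of a Gaussian matrix.

**Proposition 5.** *There is a randomized polynomial-time procedure that maps $\mathbf g$ to a pair $(\sigma,W^*)$ such that:*

1. *With probability $1-o(1)$, we have $|p_{W^*}|\le2m^d$ on $X_{\mathbf g}$.*
2. *If $\mathbf g$ is uniform in a set $\mathcal G\subseteq\mathbb F$ of density at least $m^{-2n}$, then the distribution of $(\sigma,W^*)$ is within $o(1)$ of $\mathcal D$, uniformly in $\mathcal G$.*

*Proof.* Sample a uniform shape $\sigma$, and use the Gaussian model of Proposition 2. Write $\mathbf x^T=\prod_{j\in T}x_j$. For the term $t$ on the feature set $V$ that is satisfied by $\mathbf x$, put

$$Z_t=2^{-d/2}\sum_{T\subseteq V}Y_{V,T}\,\mathbf x^T.$$

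This change of variables is orthogonal, so the Gaussian model corresponds to independent standard $Y_{V,T}$. Since $\sum_tN_t\,t(\mathbf x)=N$, the counts $W$ obtained by rounding satisfy, for any $Y$,

$$|p_W(\mathbf x)|\le m^d+\sqrt\nu\,\Big|\sum_{V,T}Y_{V,T}\,\mathbf x^T\Big|.\tag{7}$$

For $S\subseteq\{1,\dots,n\}$ with $|S|\le d$, let $I_S$ consist of the pairs $(V,T)$ such that $T\ne\emptyset$ and $S=\{i\ge1:|T\cap M_i|\text{ is odd}\}$. There are $r\le n^{2d}$ sets $I_S$. They are nonempty and disjoint, and they do not depend on $\mathbf g$.

Let $e_S(\mathbf g)$ be the unit vector supported on $I_S$ with entries $\mathbf g^T/\sqrt{|I_S|}$. Put $G_S=\langle Y,e_S(\mathbf g)\rangle$ and $Y_0=\sum_VY_{V,\emptyset}$. At $\mathbf x(\mathbf u)$, the sum in (7) equals

$$Y_0+\sum_S\sqrt{|I_S|}\,G_S\,\mathbf u^S.\tag{8}$$

Let $a_\emptyset=-Y_0/\sqrt{|I_\emptyset|}$, and let $a_S=0$ for $S\ne\emptyset$. Counting the pairs $(V,\{j\})$ with $j\in M_0$ shows that $|I_\emptyset|\ge\binom md$. Hence $a_\emptyset$ has variance at most 1.

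Put $\omega=\nu^{-1/2}$ and $s=\sqrt{1-\omega^2}$. The procedure replaces the component $G_S$ of $Y$ along $e_S(\mathbf g)$ by $sa_S+\omega G_S$, for every $S$. It then rounds as in Proposition 2 to obtain $W^*$. Every number being rounded is Gaussian with variance $\Omega(1)$. So polynomial precision reproduces the distribution up to an exponentially small error.

*First claim.* After the replacement, (8) becomes $(1-s)Y_0+\omega\sum_S\sqrt{|I_S|}\,G_S\mathbf u^S$. For all $\mathbf u$ at once, the last summand of (7) is then at most

$$|Y_0|+\sum_S\sqrt{|I_S|}\,|G_S|.$$

This has expectation at most $(r+1)\sqrt{2m^d}=o(m^d)$, and Markov's inequality applies.

*Second claim.* Condition on $\sigma$ and on the $Y_{V,\emptyset}$, which are left unchanged. With probability $1-o(1)$ we have $a_\emptyset^2\le n$, and we assume this. Relative to the standard Gaussian, the other coordinates have density

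$$\mathcal L(Y)=\mathbb E_{\mathbf g}\prod_S\mathcal M_s\big(a_S,\langle Y,e_S(\mathbf g)\rangle\big).$$

Take independent uniform $\mathbf g,\mathbf g'\in\mathcal G$, and put $\rho_S=\langle e_S(\mathbf g),e_S(\mathbf g')\rangle$ and $q_S=s^2\rho_S$. By (T4),

$$\mathbb E\mathcal L^2=\mathbb E_{\mathbf g,\mathbf g'}\prod_S\frac{\exp(q_Sa_S^2/(1+q_S))}{\sqrt{1-q_S^2}}.$$

Since $1-q_S^2\ge\omega^2$, the product never exceeds $\nu^{r/2}e^{n/2}=\exp(O(n^{2d}\log n))$. If $|\rho_S|\le n^{-3d}$ for all $S$, then it is at most $\exp(O(n^{-3d}(r+n)))=1+o(1)$.

It remains to bound the probability of a larger $|\rho_S|$. Suppose first that $\mathcal G=\mathbb F$. Then $\rho_S$ is an average of nonconstant monomials in the independent signs $g_jg'_j$, and so it has mean zero.

Let $\pi_j$ be the fraction of pairs in $I_S$ with $j\in T$. Changing sign $j$ changes $\rho_S$ by at most $2\pi_j$, and $\sum_j\pi_j\le d$. By symmetry within each block, $\pi_j\le d/(2n^{9d})$. Thus (T3) gives

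$$\Pr\big[|\rho_S|>n^{-3d}\big]\le2\exp(-n^{3d}/d^2).$$

Restricting both vectors to $\mathcal G$ multiplies this bound by at most $m^{4n}$, and a union bound over $S$ multiplies it by $r$. These pairs therefore contribute $o(1)$ to $\mathbb E\mathcal L^2$. Hence $\mathbb E\mathcal L^2=1+o(1)$, and so $\mathbb E|\mathcal L-1|=o(1)$. Proposition 2 completes the proof. □

### 5.4 Decoding from Truncated Sequences

The next result adapts the decoder of Welch and Berlekamp [1986]. The evaluation points are shift operators, and the data are known only on an interval.

**Proposition 6.** *Let $H\ge1$ be an integer with $A\ge1000H^3$. Let $f_0,\dots,f_H:\mathbb Z\to\mathbb Q$, with $f_0$ supported in $[-A/8,A/8]$, and put*

$$r_b(a)=\sum_{v=0}^Hf_v(a+bv)\qquad(0\le b<4H).$$

*Suppose that we are given tables $\tilde r_b$ on $[-A,A]$, at least $3H$ of which agree with $r_b$ on the whole interval. Then $f_0$ can be computed in time polynomial in the size of the tables.*

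*Proof.* We seek polynomials $\lambda_0,\dots,\lambda_H\in\mathbb Q[z]$ of degree at most $4H^2$, not all zero, and sequences $Q_0,\dots,Q_{2H}$ supported in $[-A,A]$, such that for every $b$,

$$\Big(\sum_i\lambda_iz^{bi}\Big)\tilde r_b=\sum_iz^{bi}Q_i\quad\text{on }[-A/2,A/2].\tag{9}$$

The operators have degree at most $8H^2$, so (9) is a homogeneous linear system built from the given data. It has a solution of the required kind. Indeed, let $\sum_i\lambda_iX^i$ be the product of $X-z^b$ over the incorrect tables, and let $Q_i=\sum_j\lambda_jf_{i-j}$ on $[-A,A]$.

Compute any solution of the required kind, and put $D_i=Q_i-\sum_j\lambda_jf_{i-j}$. For each correct table, $\sum_iz^{bi}D_i=0$ on $[-A/2,A/2]$.

Take $2H+1$ correct tables. The determinant of their Vandermonde matrix $(z^{bi})$ divides

$$V=\prod_{0\le b<b'<4H}(z^{b'}-z^b).$$

The entries of the adjugate matrix have degree at most $12H^3$, and $\deg V\le32H^3$. Multiplying by the adjugate, and then by the remaining factors of $V$, gives $VD_i=0$ on $[-A/4,A/4]$.

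Let $i$ be the least index with $\lambda_i\ne0$. Then $V\lambda_if_0=VQ_i$ on $[-A/4,A/4]$. This interval contains the whole support of $V\lambda_if_0$, so that sequence is known. Finitely supported sequences can be identified with Laurent polynomials, and division by $V\lambda_i\ne0$ recovers $f_0$. □

### 5.5 The Reduction

Write $\#\Psi$ for the number of satisfying inputs of a boolean circuit $\Psi$ with AND and NOT gates. Computing $\#\Psi$ is #P-complete.

**Proposition 7.** *There is a randomized polynomial-time algorithm that, on every circuit $\Psi$, outputs $\#\Psi$ with probability at least $\varepsilon'/2$.*

*Proof.* Let $n$ be the total number of inputs and gates of $\Psi$. By padding, $n$ can be assumed large. Take $m=4n^{9d+1}$.

*Encoding the circuit.* Associate a bit with each input and gate. Let $h_0$ be the sum of the following standard penalties [Rosenberg, 1975]:

- $ab-2ao-2bo+3o$ for each gate $o=a\wedge b$;
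- $(a+o-1)^2$ for each gate $o=\neg a$;
- $1-o$ for the output $o$.

Then $h_0$ is quadratic, takes values in $\{0,\dots,3n+1\}$, and has exactly $\#\Psi$ zeros.

*The algorithm.* Put $H=2m$.

1. Choose a uniform cell $c$ and the coins of Propositions 3 and 4. These determine $C$.
2. Choose $\mathbf g$ uniformly among the points of $C$ whose coordinates sum to zero on each of $M_1,\dots,M_n$. These points have density at least $m^{-O(1)}m^{-n}\ge m^{-2n}$. Sample $(\sigma,W^*)$ by Proposition 5.
3. Independently, choose a uniform $U\in\Omega$ and a uniform $G\in\Lambda$ with coefficients in $\{0,\dots,m^3-1\}$. Put $W=W^*+\iota_c(G-U)$, and construct $B$ and $B^*$ from $(\sigma,W,c)$.
4. Let $j_i$ be the first feature of $M_i$, and define $h\in\Lambda$ by
$$h=\sum_{j\in M_0,\ j\ge d-1}[x_j\ne g_j]+\sum_{i=1}^n\sum_{j\in M_i}[g_jx_j\ne g_{j_i}x_{j_i}]+h_0\big(([x_{j_i}=g_{j_i}])_{i=1}^n\big).$$
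5. Compute $\tilde r_b(a)=B^*(U+bh+a)$ for $0\le b<4H$ and $|a|\le A$, and apply Proposition 6.

If a step cannot be carried out, the algorithm outputs 0.

*Recovering the count.* We have $0\le h\le H$ and $\|h\|_1=O(m)$. There are exactly $\#\Psi$ zeros of $h$ in $C$, and all lie in $X_{\mathbf g}$. Since the blocks of $\mathbf g$ are balanced, Proposition 1 shows that $w$ takes a single known value $w^*\ne0$ on $X_{\mathbf g}$.

On $C$ we have $p_W+U=p_{W^*}+G$. Hence $\Phi_{C,K}(U+bh+a)=\sum_vf_v(a+bv)$, where

$$f_v(a):=\sum_{\mathbf x\in C,\ h(\mathbf x)=v}w(\mathbf x)\,(K\theta)\big(p_{W^*}(\mathbf x)+G(\mathbf x)+a\big).$$

The sequence $(z-1)\theta$ is the indicator of $-1$, so $K\theta$ is supported in $[-\deg K,-1]$. With probability $1-o(1)$, the sequence $f_0$ is therefore supported where

$$|a|\le2m^d+m^5+\deg K\le A/8.$$

If, in addition, at most $H$ tables are incorrect, then Proposition 6 recovers $f_0$. Dividing it by $K/(z-1)$ gives a finitely supported sequence whose entries sum to $w^*\cdot\#\Psi$.

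*The probability of success.* Fix $b$, and put $G'=G+bh$ and $U'=U+bh$. Then $W=W^*+\iota_c(G'-U')$. We change the experiment three times, each time by distance $o(1)$.

- Since $\|bh\|_1=O(m^2)$, the pair $(G',U')$ is within $O(1/m)$ of $(G,U)$, conditionally on all other choices. Replace it by such a pair, which is independent of $\mathbf g$.
- Conditionally on step 1, replace $(\sigma,W^*)$ by a sample from $\mathcal D$, using Proposition 5.
- Conditionally on step 1 and on $(G',U')$, remove the shift $\iota_c(G'-U')$, using Proposition 2.

In the resulting experiment, $(\sigma,W)\sim\mathcal D$ and $U'$ is uniform in $\Omega$. They are independent of each other and of step 1.

Let $\pi\ge\varepsilon'$ be the probability that $B$ is accurate in this experiment. Both the accuracy of $B$ and the correctness of table $b$ are determined by step 1 and $(\sigma,W,U')$. Returning to the actual algorithm, and using Proposition 4,

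$$\Pr[B\text{ accurate}]\ge\pi-o(1),\qquad\Pr[B\text{ accurate and table }b\text{ incorrect}]\le2^{-9}\pi+o(1).$$

These bounds are uniform in $b$. By Markov's inequality, the probability that $B$ is accurate and more than $H$ of the $4H$ tables are incorrect is at most $2^{-7}\pi+o(1)$. The algorithm thus succeeds with probability at least $(1-2^{-7})\pi-o(1)\ge\varepsilon'/2$. □

The last step is the enumeration argument of Cai and Hemachandra [1989], included for completeness.

**Proposition 8.** *If a randomized polynomial-time algorithm outputs $\#\Psi$ with probability at least a constant $\beta>0$ on every circuit $\Psi$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

*Proof.* Repeat the algorithm, and keep the answers of frequency at least $\beta/2$. This gives a list of at most $l=\lceil2/\beta\rceil$ values, which contains the correct one except with exponentially small probability.

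Given circuits $\Psi_0,\Psi_1,\dots$ with at most $k$ inputs each, one can add selector inputs and free inputs to build a circuit with $\sum_i2^{(k+1)i}\#\Psi_i$ solutions. So we can also list at most $l$ candidates for a whole vector of counts.

Start with the family $\{\Psi\}$. Given a family of at most $l$ circuits, split each of them on its next input, and list the candidates for the resulting vector of counts. At most $l$ coordinates suffice to distinguish these candidates from each other. The corresponding circuits form the next family. Their true counts identify the correct candidate, and hence the counts of the previous family.

Once all inputs are assigned, the counts are known. Working backwards gives $\#\Psi$. □

**Proposition 9 (main result).** *Fix $d\ge2$ and an odd-valued polynomial $N(m)\ge m^{17d+70}$, and let $\varepsilon_d$ be given by (1). Suppose that, for all large $m$, a randomized polynomial-time algorithm computes $\mathsf{Sc}(1)$ with probability at least $\varepsilon_d$ on a uniformly random forest from $\mathrm{RF}(m,d,N(m))$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

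*Proof.* Combine Propositions 7 and 8. □

The proof uses the assumed algorithm only as an oracle. It therefore establishes #P-hardness under randomized Turing reductions.

## 6 The Tractable Case of Depth One

The condition $d\ge2$ cannot be relaxed. The following fact is a special case of the pseudo-polynomial algorithm for linear classifiers [Bassan *et al.*, 2025].

**Proposition 10.** *On $\mathrm{RF}(m,1,N)$, SHAP scores can be computed in polynomial time.*

*Proof.* Each feature contributes a number of votes that depends only on its own value. For each value of $x_1$, dynamic programming over the features counts the points with a given number of ones and a given number of votes. By Proposition 1, these counts determine the score. □

## 7 Conclusions

The #P-hardness of SHAP scores for majority voting does not depend on specially built forests. It holds for uniformly random forests, for a single score, and for every fixed depth from two onwards. The success probability required by the reduction decays exponentially with the depth.

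The result concerns exact scores and uniformly random forests. It makes no claim about forests trained on a particular dataset, and additive approximations remain available by sampling. The constants have not been optimized: the number of trees is a large polynomial, and $\varepsilon_d$ is close to 1 for small $d$. It remains open whether hardness persists with a linear number of trees, and whether it holds at depth two for every positive success probability.

## References

[Arenas *et al.*, 2023] M. Arenas, P. Barceló, L. Bertossi, and M. Monet. On the complexity of SHAP-score-based explanations: Tractability via knowledge compilation and non-approximability results. *J. Mach. Learn. Res.*, 24, 2023.

[Bassan *et al.*, 2025] S. Bassan, G. Amir, M. Zehavi, and G. Katz. What makes an ensemble (un) interpretable? In *ICML*, 2025.

[Bogdanov *et al.*, 2026] A. Bogdanov, A. Rosen, and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

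[Boix-Adserà *et al.*, 2019] E. Boix-Adserà, M. Brennan, and G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. In *FOCS*, 2019.

[Cai and Hemachandra, 1989] J.-Y. Cai and L. Hemachandra. Enumerative counting is hard. *Inf. Comput.*, 82, 1989.

[Cai *et al.*, 1999] J.-Y. Cai, A. Pavan, and D. Sivakumar. On the hardness of permanent. In *STACS*, 1999.

[Chen *et al.*, 2011] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[Diaconis and Shahshahani, 1984] P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 5, 1984.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

[Gamarnik and Kızıldağ, 2021] D. Gamarnik and E. C. Kızıldağ. Computing the partition function of the Sherrington–Kirkpatrick model is hard on average. *Ann. Appl. Probab.*, 31, 2021.

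[Hirahara and Shimizu, 2023] S. Hirahara and N. Shimizu. Hardness self-amplification: Simplified, optimized, and unified. In *STOC*, 2023.

[Huang and Marques-Silva, 2024] X. Huang and J. Marques-Silva. Updates on the complexity of SHAP scores. In *IJCAI*, 2024.

[Impagliazzo *et al.*, 2010] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: Simplified, optimized, and derandomized. *SIAM J. Comput.*, 39, 2010.

[Impagliazzo *et al.*, 2022] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[Lipton, 1991] R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*. AMS, 1991.

[Lundberg and Lee, 2017] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

[Marzouk *et al.*, 2025] R. Marzouk, S. Bassan, G. Katz, and C. de la Higuera. On the computational tractability of the (many) Shapley values. In *AISTATS*, 2025.

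[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[Rosenberg, 1975] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.*, 17, 1975.

[Van den Broeck *et al.*, 2022] G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. *J. Artif. Intell. Res.*, 74, 2022.

[Welch and Berlekamp, 1986] L. Welch and E. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
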